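# THE CONVERGENCE ORDER OF BRENT'S SCHEME FOR UNIVARIATE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—The worst-case convergence order of Brent's minimization scheme is determined, in exact arithmetic, for functions of Hölder class $C^s$, $s>2$, whose only critical point is a nondegenerate interior minimizer. The order is $\min\{(s-1)^{1/3},\,(s^2-s-1)^{1/7},\,1.3247\ldots\}$. For a Lipschitz continuous second derivative it is $5^{1/7}\approx1.2585$, which is less than the order of the underlying quadratic interpolation iteration. The largest number of evaluations that can be needed for a given absolute tolerance is also determined asymptotically.

## 1. INTRODUCTION

This paper determines how fast Brent's scheme [1, Chap. 5] converges to a minimizer of a function of one variable. Each iteration of the scheme evaluates $f$ once. The new point is obtained by quadratic interpolation if an acceptance test is passed, and by a golden section step otherwise. The scheme is the basis of the routine *fmin* [2] and of the standard univariate minimizers in MATLAB, SciPy and R. We study it in exact arithmetic with an absolute tolerance $t\ge0$.

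Let us call $f$ *admissible* on a compact interval if it is twice continuously differentiable there and $f'$ has a single zero $\alpha$, which is interior and satisfies $f''(\alpha)>0$. We write $f\in C^s$ if the derivative of order $m=\lceil s\rceil-1$ is Hölder continuous with exponent $s-m$. In particular, $s=3$ means that $f''$ is Lipschitz continuous. The *order* of a sequence $x_n\to\alpha$ is $\liminf\,(\log 1/|x_n-\alpha|)^{1/n}$. Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. We prove that, for every $s>2$, the smallest order of Brent's scheme with $t=0$ on an admissible function in $C^s$ is exactly

$$\beta(s)=\min\{(s-1)^{1/3},\ (s^2-s-1)^{1/7},\ \rho\}.\tag{1}$$

Thus $\beta(3)=5^{1/7}$, and the order $\rho$ is guaranteed if and only if

$$s\ge s_*:=\tfrac12\Big(1+\sqrt{5+4\rho^7}\Big)=3.3998\ldots.$$

For a fixed function of this kind and small $t>0$, the scheme stops after at most $\log\log(1/t)/\log\beta(s)+O(1)$ evaluations, and the leading term cannot be improved.

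Let us compare these results with what is known. The number $\rho$ is the classical order of successive quadratic interpolation without safeguards (see Jarratt [3]). Brent [1, Chap. 3] proved that this iteration converges locally with order at least $\rho$ when $f''$ is Lipschitz continuous and $f''(\alpha)\ne0$. For the safeguarded scheme, Refs [1, 2] say only that this order is usually attained. Ghosh and Hager [4], referring to Robinson [5], pointed out that there was no proof that Brent's scheme retains the order of its underlying iteration. They designed a different scheme, with two evaluations per iteration, whose golden section steps provably do not lower the order. Formula (1) settles the question for Brent's scheme. The order $\rho$ can be lost under Brent's hypothesis, and even with three continuous derivatives. It is never lost with four continuous derivatives, or when $f'''(\alpha)$ exists and is nonzero.

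A second question concerns the cost of the scheme when the tolerance is fixed first. Put $L=\log_2(\ell/t)$, where $\ell$ is the length of the starting interval, and let $\varphi=(1+\sqrt5)/2$. Golden section search needs about $L/\log_2\varphi$ evaluations. For his scheme, Brent gave an upper bound of order $L^2$, while the documentation of *fmin* states that it is never much slower than Fibonacci search. We show that the worst case is $(1+o(1))L^2/\log_2\varphi$ evaluations. This is attained by infinitely differentiable functions, depending on $t$, with $f''>0$. A quadratic lower bound for Brent's zero finder, which is a different algorithm, is due to Wilkins and Gu [6].

Our examples are obtained by prescribing the iterates and then fitting a function to them. This device has been applied to other methods (see Refs [7, 8]). The interpolation estimates in Lemma 3 are also classical. The main work is to find where golden section steps can occur and which arrangement of them is slowest.

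## 2. BRENT'S SCHEME AND THE BRACKETING INTERVAL

Let $c=\varphi^{-2}$, so that $1-c=1/\varphi$. Square brackets after a function denote divided differences. The following is Brent's procedure *localmin* with the relative tolerance set to zero.

**Algorithm 1**

1. *Initialization.* Given $a<b$, set $x=w=v=a+c(b-a)$ and $d=e=0$.

2. *Stopping test.* Set $r=b-x$ if $x<(a+b)/2$ and $r=a-x$ otherwise. Stop if $|r|\le2t$.

3. *Acceptance test.* If $x,w,v$ are distinct and $f[x,w,v]\neq0$, let $q$ be the stationary point of the quadratic interpolating $f$ at these points. Go to step 4 if $q$ is defined and
$$|e|>t,\qquad |q-x|<|e|/2,\qquad a<q<b.$$
Otherwise go to step 5.

4. *Parabolic step.* Set $e=d$ and then $d=q-x$. If $q-a<2t$ or $b-q<2t$, reset $d=t\operatorname{sgn}r$. Go to step 6.

5. *Golden section step.* Set $e=r$ and $d=cr$.

6. *Update.* If $|d|\ge t$, set $u=x+d$. Otherwise set $u=x+t$ if $d>0$ and $u=x-t$ if $d\le0$. Evaluate $f(u)$.
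   - If $f(u)\le f(x)$, replace $b$ by $x$ if $u<x$ and $a$ by $x$ otherwise. Then replace $(x,w,v)$ by $(u,x,w)$.
   - If $f(u)>f(x)$, replace $a$ by $u$ if $u<x$ and $b$ by $u$ otherwise. Then replace $(w,v)$ by $(u,w)$ if $f(u)\le f(w)$ or $w=x$. Failing that, replace $v$ by $u$ if $f(u)\le f(v)$, $v=x$ or $v=w$.

   Return to step 2.

For $t>0$, let $N(t)$ be the number of evaluations. When $t=0$ it can happen that $u=x$, and we then regard the run as ended. Statements about order refer to infinite runs.

Iterations are numbered from zero. We write $a_n,b_n,x_n,w_n,v_n$ for the values at the start of iteration $n$, and $r_n,q_n,d_n,u_n$ for those computed during it. Put $R_n=|r_n|$. The following properties come directly from the rules.

(B₁) The point $u$ lies in $(a,b)$, at distance at least $t$ from $a$, $x$ and $b$. Hence $x$ is the only evaluated point in $(a,b)$, and the evaluated points are distinct and at least $t$ apart. Each of $a,b$ is an evaluated point or an original endpoint. If $f$ is admissible, then $a<\alpha<b$.

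(B₂) Iterations 0 and 1 are golden section steps. For $n\ge2$, the points $x_n,w_n,v_n$ are distinct, and $f(x_n)\le f(w_n)\le f(v_n)$ are the three smallest values computed so far.

(B₃) The value of $e$ tested in iteration $n+1$ is $r_n$ if iteration $n$ is golden, and $d_{n-1}$ if iteration $n$ is parabolic.

Once $R_n<3t$, property (B₁) leaves room for at most six more evaluations. *In all upper bounds we disregard these final iterations.* Every golden section step then has $u=x+cr$.

**Lemma 1**

*Let $f$ be arbitrary, and put $S_n=b_n-a_n-R_n$ and $\Phi_n=\max\{R_n,\varphi S_n\}$.*

*(i) We have $\Phi_{n+1}\le\Phi_n$. If iteration $n$ is golden, then $\Phi_{n+1}\le\Phi_n/\varphi$.*

*(ii) If a golden iteration $n$ is followed by $m$ parabolic iterations, then for $1\le i\le m-2$,*
$$u_{n+i}=q_{n+i}=x_{n+i}+d_{n+i}\quad\text{and}\quad t<|d_{n+i}|\le2^{-i/2}R_n.$$

*Proof.* The point $x$ divides $[a,b]$ into segments of lengths $R\ge S$. If $f(u)>f(x)$, one segment is shortened and $\Phi$ does not increase. Otherwise the two new segments partition one of the old ones, and the new $\Phi$ is at most $\max\{R,\varphi R/2\}=R$. After a golden section step the lengths are either $R/\varphi$ and $R/\varphi^2$, or $S$ and $R/\varphi^2$. In both cases the new $\Phi$ is at most $\max\{R/\varphi,S\}=\Phi/\varphi$.

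In part (ii), iteration $n+i+2$ passes the acceptance test with $e=d_{n+i}$. Hence $|d_{n+i}|>t$, so the step in iteration $n+i$ was neither reset nor lengthened. The upper bound follows by induction from (B₃) and the test $|q-x|<|e|/2$. □

**Lemma 2**

*If $f$ is admissible and $\delta>0$, there is an integer $n(\delta)\ge2$, independent of $t$, such that $x_n,w_n,v_n$ lie within $\delta$ of $\alpha$ in every iteration $n\ge n(\delta)$.*

*Proof.* Suppose not. Since $f(v_n)$ is nonincreasing for $n\ge2$, there are a number $\mu>f(\alpha)$ and arbitrarily long initial portions of runs, possibly with different tolerances, on which $f(v_n)\ge\mu$ for $n\ge2$. The number of golden section steps in these portions is bounded. Otherwise Lemma 1(i) would make $a,x,b$ three evaluated points with values below $\mu$.

The portions therefore contain arbitrarily long strings of parabolic steps. By Lemma 1(ii), we can select from them iterations $n$ for which $d_{n-2},d_{n-1},d_n$ tend to zero, and $u_i=q_i=x_i+d_i$ for these three indices. The distinct points $x_{n-2},u_{n-2},u_{n-1}$ include $x_n$, and their mutual distances tend to zero. Thus $f(v_n)-f(x_n)\to0$.

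Along a subsequence, $(x_n,w_n,v_n)$ tends to a triple $(x,w,v)$ with $f(x)=f(w)=f(v)\ge\mu$. Since $f''$ is continuous, the interpolating quadratics $Q_n$ converge to the Hermite interpolant $Q$ at $x,w,v$. From $|Q_n'(x_n)|=|Q_n''|\,|d_n|$ we obtain $Q'(x)=0$.

Now $f$ takes each value at most twice. If $x$ is a repeated node, then $f'(x)=0$. Otherwise $w=v\ne x$, and the equalities $Q(w)=Q(x)$ and $Q'(x)=0$ make $Q$ constant, so $f'(w)=0$. In either case $\alpha$ is a node, which contradicts $\mu>f(\alpha)$. □

## 3. CONVERGENCE

Throughout this section $f$ is admissible. We normalize so that $\alpha=0$, $f(0)=0$ and $f''(0)=2$, and we put
$$h(y)=f(y)-y^2,\qquad \|y\|=\sqrt{f(y)}.$$
Only iterations $n\ge n(\delta)$ are considered, where $\delta$ is sufficiently small. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $t$ and in $n\ge n(\delta)$. The letter $C$ denotes positive constants independent of $n$ and $t$.

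Since $\|y\|/|y|\to1$ as $y\to0$, we may assume that
$$|y|\le1.1|z|\quad\text{whenever } f(y)\le f(z)\text{ and }\min\{|y|,|z|\}\le\delta.\tag{2}$$
We also assume that $f$ is smaller on $[-\delta,\delta]$ than at either original endpoint. Smoothness will enter through the condition
$$|h''(y)|\le C|y|^\gamma\quad\text{near }0.\tag{3}$$

**Lemma 3**

*In each iteration, $q$ is defined, $q=o(|w|)$ and $a<q<b$. If (3) holds, then*
$$|q|\le C|w|\,|v|^\gamma.\tag{4}$$
*If $f'''(0)$ exists and $K=f'''(0)/12$, then*
$$q=K(xw+xv+wv)+o(|wv|).\tag{5}$$

*Proof.* Newton's interpolation formula gives
$$q=\frac{(x+w)\,h[x,w,v]-h[x,w]}{2(1+h[x,w,v])}.\tag{6}$$
Here $h[x,w]=h'(\xi)$ and $h[x,w,v]=h''(\zeta)/2$, with $|\xi|\le1.1|w|$ and $|\zeta|\le1.1|v|$. Since $h'(0)=h''(0)=0$, the denominator is $2+o(1)$, and both $q=o(|w|)$ and (4) follow.

The numerator is linear in $h$ and equals $xw+xv+wv$ for $h(y)=y^3$. If $f'''(0)$ exists, the second derivative of $h(y)-2Ky^3$ is $o(|y|)$, which gives (5).

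Finally, $f(a)$ and $f(b)$ are at least $f(w)$, so
$$a\le-|w|/1.1,\qquad b\ge|w|/1.1.\tag{7}$$
Since $w\neq0$ by (B₂), it follows that $a<q<b$. □

Call iteration $n\ge n(\delta)$ *regular* if $t\le\|w_n\|^3$. The regular iterations come before all the others, and for $t=0$ there are no others. In a regular parabolic iteration, (7) excludes the reset in step 4. Hence $d_n=q_n-x_n$ and $|u_n-q_n|\le t$. Therefore (4), for $\gamma\le2$, and (5) also hold with $u$ in place of $q$, and
$$u_n=o(|w_n|),\qquad\{x_{n+1},w_{n+1}\}=\{x_n,u_n\},\qquad v_{n+1}=w_n.\tag{8}$$
By (2) and Lemma 3, we also have
$$|x_m|+|q_m|+t=o(|w_n|)\quad\text{for all }m>n.\tag{9}$$

The next lemma locates the golden section steps.

**Lemma 4**

*(i) No three consecutive iterations are golden.*

*(ii) If iteration $n$ is regular and parabolic and iteration $n+1$ is golden, then iterations $n+2$ and $n+3$, if performed, are parabolic.*

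*(iii) If iterations $n$ and $n+1$ are regular and parabolic and iteration $n+2$ is golden, then $x_n=(1+o(1))u_n$.*

*Proof.* If $x\ne0$, apply (2) to $x$ and the endpoint of opposite sign. This gives $|x|\le(1.1/2.1)R$. By (7), $|w|\le1.1R$, and so $|q-x|\le0.53R$ in every iteration. If iterations $n$ and $n+1$ are both golden, the failed test must be $|q_{n+1}-x_{n+1}|<R_n/2$. Hence $R_{n+1}\ge R_n/1.06$. Three consecutive golden iterations would give $R_{n+2}\ge R_n/1.06^2$. But Lemma 1 gives $R_{n+2}\le\Phi_n/\varphi^2\le R_n/\varphi$. This proves (i).

In (ii), at most one of $a_{n+1},b_{n+1}$ equals $w_{n+1}$. At the other, $f$ is at least $f(v_{n+1})=f(w_n)$. By (2) and (9), $R_{n+1}\ge|w_n|/2$. So (9) shows that iteration $n+2$ passes the test with $e=r_{n+1}$, and then iteration $n+3$ passes it with $e=cr_{n+1}$.

In (iii), the failed test has $e=d_n$. Applying (9) to iteration $n+1$, we obtain
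$$|d_n|\le\max\{t,\,2|q_{n+2}-x_{n+2}|\}=o(|w_{n+1}|).$$
Hence $u_n-x_n=o(|w_{n+1}|)$. Since $w_{n+1}$ is one of $u_n,x_n$, the conclusion follows. □

Write P for a parabolic iteration and G for a golden one. By parts (i) and (ii), after at most four initial letters are deleted, every finite initial sequence of regular iterations has the form
$$(\mathrm P^{k_1}\mathrm{PPG})(\mathrm P^{k_2}\mathrm{PPG})\cdots(\mathrm P^{k_j}\mathrm{PPG})\,\mathrm P^k\tag{10}$$
with nonnegative exponents. We call the factors in parentheses *groups*. By part (iii), each group requires two nearly coincident iterates. A nonzero cubic term prevents this from happening twice.

**Lemma 5**

*If $f'''(0)$ exists and is nonzero, then (10) contains at most one group.*

*Proof.* All iterations in this proof are regular. Suppose that iterations $n,n+1,n+2$ form PPG, and put $p=w_{n+1}$ and $z=v_{n+1}$. By (8) and Lemma 4(iii), $p=o(|z|)$ and $x_{n+1}=(1+o(1))p$. Then (5) gives $u_{n+1}=(2+o(1))Kpz$. Up to factors $1+o(1)$, the triple $(x,w,v)$ in iteration $n+2$ is therefore $(2Kpz,\,p,\,p)$.

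All other evaluated points have values at least $f(z)$. So the endpoint whose sign is opposite to that of $p$ has modulus at least $|z|/1.1$. It follows that $R_{n+2}\ge|z|/2$ and $|u_{n+2}|\ge|z|/6$. By (2), the golden section step leaves the triple unchanged.

Iterations $n+3$ and $n+4$ are parabolic by Lemma 4(ii). By (5), the triple in iteration $n+4$ is $(Kp^2,\,2Kpz,\,p)$ up to factors $1+o(1)$. In particular, it satisfies
$$8|x|\le|w|,\qquad8|w|\le|v|,\qquad16|Kwv|\le|x|.\tag{11}$$

Whenever (11) holds, (5) places $|q|$ between $\frac34|Kwv|$ and $\frac54|Kwv|$, so $|q|\le|x|/8$. If the step is parabolic, the same bounds hold for $|u|$. The new triple $(u,x,w)$ then satisfies (11) again, because $16|Kxw|\le\frac14|Kwv|\le|u|$. The bound $|q|\le|x|/8$ also holds in iteration $n+3$.

Now let $m\ge n+5$, and suppose that iterations $n+3,\dots,m-1$ are parabolic. Then $v_m=x_{m-2}$, and
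$$|d_{m-2}|\ge\tfrac78|v_m|,\qquad|q_m-x_m|\le\tfrac9{512}|v_m|,\qquad t=o(|v_m|).$$
Thus iteration $m$ is parabolic too. □

In general there can be infinitely many groups, and we must find their slowest arrangement. For $0<\gamma\le1.4$, put
$$A=1+\gamma,\qquad D=1+3\gamma+\gamma^2,\qquad\omega=\min\{A^{1/3},D^{1/7}\}.\tag{12}$$
For $0\le\theta\le1$, define a nondecreasing sequence $Y_k=Y_k(\theta)$ by
$$Y_{-1}=Y_0=1,\qquad Y_1=1+\gamma\theta,\qquad Y_{k+2}=Y_k+\gamma Y_{k-1}\quad(k\ge0).$$
Since $\omega^3\le\omega+\gamma$, induction gives
$$Y_k\ge\omega^{k-1}.\tag{13}$$

**Lemma 6**

*If $1/A\le\theta\le1$, then*

*(i) $Y_3(\theta)\ge D/A$;*

*(ii) $Y_3(\theta')\ge\omega^4$, where $\theta'=Y_1(\theta)/Y_3(\theta)$;*

*(iii) $Y_{k+2}(\theta)\ge A\omega^k$ for $k=0$ and for every $k\ge2$.*

*Proof.* We first show that
$$\omega^4\le1+1.52\gamma.\tag{14}$$
For $\gamma\le1$, this follows from the convexity of $A^{4/3}$ and the inequality $2^{4/3}<2.52$. On $[1,1.4]$ the function $D^{4/7}$ is concave, since its second derivative has the sign of $2D-15$ and $D\le7.16$. At $\gamma=1$ its value is $5^{4/7}<2.52$ and its slope is $\frac47\,5^{4/7}<1.52$. This proves (14).

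Part (i) follows from $Y_3(\theta)=A+\gamma\theta$ and $D=A^2+\gamma$. Next,
$$\theta'=\frac{1+\gamma\theta}{A+\gamma\theta}\ge\frac{1+2\gamma}{D}\ge0.52,$$
because $0.48+0.44\gamma-0.52\gamma^2>0$ on $[0,1.4]$. Together with (14), this gives (ii).

For (iii), we have $Y_2=A$. Put $\nu=(1+2\gamma)/A^2$. Then $\nu\ge0.65$ and $Y_4\ge A(1+\gamma\nu)$. If $\gamma\le1$, then $\nu\ge3/4$, so $1+\gamma\nu\ge A^{2/3}\ge\omega^2$. If $\gamma\ge1$, then $(1+\gamma\nu)^2\ge1+1.72\gamma\ge\omega^4$. Thus $Y_4\ge A\omega^2$. Since $Y_3\ge A$, we also have
$$Y_5\ge A^2\ge A\omega^3,\qquad Y_6\ge A(1+1.65\gamma)\ge A\omega^4.$$
For $k\ge5$, induction gives $Y_{k+2}\ge A\omega^{k-3}(\omega+\gamma)\ge A\omega^k$. □

**Lemma 7**

*If (3) holds with $0<\gamma\le1.4$, then $\|v_n\|\le C\exp(-\omega^n/C)$ in every regular iteration. If $f'''(0)$ exists and is nonzero, the same estimate holds with $\rho$ in place of $\omega$.*

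*Proof.* By (4), there is a constant $M$ such that $2\|u\|\le M^\gamma\|w\|\,\|v\|^\gamma$ in every regular parabolic iteration. Put $X=-\log(M\|x\|)$, allowing the value $+\infty$, and define $W,V,U$ in the same way. Take $\delta$ so small that $V\ge1$. By (8), a parabolic iteration satisfies
$$U\ge W+\gamma V+\log2,\qquad(X,W,V)^{\rm new}=(\max\{X,U\},\ \min\{X,U\},\ W).\tag{15}$$
A golden iteration does not decrease $X$, $W$ or $V$.

Suppose that, componentwise,
$$(X,W,V)\ge T\,(1+\gamma\theta,\,1,\,1).\tag{16}$$
This holds at the start of (10) with $T=1$ and $\theta=0$. By (15) and induction, after $k$ further parabolic iterations we have
$$(X,W,V)\ge T\,(Y_{k+1},Y_k,Y_{k-1}).\tag{17}$$

Suppose that PPG follows. The first P has $U\ge TY_{k+2}+\log2$. By Lemma 4(iii), it also has $X\ge U-\log2$. After this step, therefore, $W\ge TY_{k+2}$ and $V\ge TY_k$. The second P has $U\ge T(Y_{k+2}+\gamma Y_k)$. Hence at the end of the group, (16) holds with the new parameters
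$$T'=T\,Y_{k+2}(\theta),\qquad\theta'=Y_k(\theta)/Y_{k+2}(\theta)\in[1/A,1].$$

A group with exponent $k$ takes $k+3$ iterations. Delete the first group, and also the second if $k_2=1$. Lemma 6 covers the remaining groups as follows.

- A group with exponent $k\ne1$ multiplies $T$ by at least $A\omega^k\ge\omega^{k+3}$.
- If the next group has exponent 1, we count the two together. They take $k+7$ iterations and multiply $T$ by at least $A\omega^k\cdot D/A\ge\omega^{k+7}$.
- A group with exponent 1 that follows another such group multiplies $T$ by at least $\omega^4$.

These groups thus gain a factor of at least $\omega$ per iteration. By (13) and (17), each deleted group and the final string $\mathrm P^k$ fall short of this gain by at most a factor $\omega^2$. Consequently $V_n\ge\omega^n/C$, which is the first assertion.

If $f'''(0)$ exists, then (3) holds with $\gamma=1$, and $Y_k\ge\rho^{k-1}$ by induction. If also $f'''(0)\ne0$, there is at most one group by Lemma 5. Hence $V_n\ge\rho^n/C$. □

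**Theorem 1**

*Let $f$ be admissible and of class $C^s$ near $\alpha$, where $s>2$, and let $\beta=\beta(s)$ be given by (1). There is a constant $C$ such that the iterates for $t=0$ satisfy*
$$|x_n-\alpha|\le C\exp(-\beta^n/C),$$
*and such that, for all sufficiently small $t>0$,*
$$N(t)\le\frac{\log\log(1/t)}{\log\beta}+C.$$
*If $f$ is admissible and $f'''(\alpha)$ exists and is nonzero, both estimates hold with $\beta=\rho$, and the number of golden section steps is bounded independently of $t$.*

*Proof.* If $s\le3$, then (3) holds with $\gamma=s-2$. If $s>3$ and $f'''(0)=0$, it holds with $\gamma=\min\{s-2,1.4\}$. For $\gamma=s-2$ we have $A=s-1$ and $D=s^2-s-1$. For $\gamma=1.4$ we have $\omega>\rho$, since $2.4>\rho^3$ and $7.16>\rho^7=7.1591\ldots$. In each of these cases $\omega\ge\beta(s)$. The remaining case is $f'''(0)\ne0$, where Lemma 7 gives the rate $\rho$.

Lemma 7 now yields the estimate for $t=0$. For $t>0$, it shows that every regular iteration has $n\le\log\log(1/t)/\log\beta+C$.

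It remains to bound the number of iterations that are not regular. In these, $\|w\|<t^{1/3}$. Fix $\gamma>0$ for which (3) holds. As long as $|w|>3t$, Lemma 3 and (7) exclude the reset in step 4. A parabolic step then has
$$|u|\le C|v|^{1+\gamma}+t\quad\text{and}\quad|u|\le\big(\tfrac13+o(1)\big)|w|,$$
so it replaces $v$ by $w$. By Lemma 4(i), we have $\|v\|<t^{1/3}$ within three iterations. Any nine iterations contain three parabolic steps, so (B₂) and (2) give
$$|v_{n+9}|\le C|v_n|^{1+\gamma}+1.1t.$$
For small $t$, a bounded number of applications of this inequality would give $|v|\le2t$. Hence $|w|\le3t$ is reached in a bounded number of iterations.

From then on $|x|,|w|\le3.3t$, and every parabolic step has $|u|\le5t$. By (B₁) there are at most eleven such steps, and Lemma 4(i) bounds the number of golden ones. This proves the estimate for $N(t)$. The last assertion follows from this bound on the iterations that are not regular, together with Lemma 5. □

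## 4. SLOWLY CONVERGENT EXAMPLES

Given points $z_0>z_1>\cdots$, put $m_j=(z_j+z_{j+1})/2$ and $\sigma_j=f[z_j,z_{j+1}]$. The quadratic interpolating $f$ at $z_j,z_{j+1},z_{j+2}$ has slope $\sigma_j$ at $m_j$ and slope $\sigma_{j+1}$ at $m_{j+1}$. Its stationary point is therefore a prescribed number $q<m_{j+1}$ provided that
$$\sigma_{j+1}=\sigma_j\,\frac{m_{j+1}-q}{m_j-q},\qquad\sigma_j\ne0.\tag{18}$$
This identity yields a converse to estimate (4).

**Lemma 8**

*Let $\gamma>0$ and $s=2+\gamma$. Suppose that $1\ge z_0>z_1>\cdots>0$, that each ratio $z_{j+1}/z_j$ is at most $1/2$ or at least $0.9$, and that no two consecutive ratios are at least $0.9$. Suppose also that*
$$z_{j+3}\le\varepsilon z_{j+1}z_j^\gamma\quad\text{for all }j.$$
*If $\varepsilon$ is sufficiently small, there is a function $h$, vanishing for $y\le0$ and with $C^s$ norm $O(\varepsilon)$, such that the quadratic interpolating $f(y)=y^2+h(y)$ at $z_j,z_{j+1},z_{j+2}$ has stationary point $z_{j+3}$ for every $j$. The constants depend only on $\gamma$.*

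*Proof.* We have $z_{j+2}\le z_j/2$ and $z_{j+3}/m_j\le z_{j+3}/m_{j+1}\le2\varepsilon z_j^\gamma$. Hence the products in
$$\sigma_j:=2m_j\prod_{i\ge j}\frac{1-z_{i+3}/m_i}{1-z_{i+3}/m_{i+1}}$$
converge, and $\tau_j:=\sigma_j-2m_j=O(\varepsilon z_j^{s-1})$. These $\sigma_j$ satisfy (18) with $q=z_{j+3}$. They are the divided differences of $f$ if $h(z_j)=h_j$, where
$$h_j:=\sum_{i\ge j}\tau_i(z_i-z_{i+1})=O(\varepsilon z_j^s).$$

Divide the points into clusters, each a single point or a pair with ratio at least $0.9$. Fix an infinitely differentiable function $\chi$, supported in $[0.8,1.2]$ and equal to 1 on $[0.9,1]$. To a cluster with largest point $z_j$ attach the function
$$\chi(y/z_j)\,\big(h_j+\tau_j(y-z_j)\big).$$
It takes the required values on the cluster, and the supports for different clusters are disjoint. Let $h$ be the sum of these functions. Then $|h^{(i)}(y)|\le C\varepsilon y^{s-i}$ for $y>0$ and $0\le i\le\lceil s\rceil$. These bounds imply that $h\in C^s$ with norm $O(\varepsilon)$. □

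**Theorem 2**

*For every $s>2$ there is a function $f\in C^s$ on $[-0.2,0.8]$, with $1\le f''\le3$ and minimizer $0$, for which the run with $t=0$ is infinite and*
$$\lim_{n\to\infty}\big(\log1/|x_n|\big)^{1/n}=\beta(s).$$
*For the same function, $N(t)=(1+o(1))\log\log(1/t)/\log\beta(s)$ as $t\to0$. If $s\ge s_*$, then $f$ can be a cubic polynomial.*

*Proof.* For any such function, the first two iterations lead to $(x,w,v)=(z_2,z_1,z_0)$, where
$$z_0=0.4180\ldots,\qquad z_1=0.1819\ldots,\qquad z_2=0.0360\ldots.$$
At this point $a=-0.2$, $b=z_1$ and $r_1=-c$. Note that $z_2<c|r_1|/2$.

*Case 1: $s<s_*$.* Put $\gamma=s-2$ and define $A$ and $D$ by (12). For small $\varepsilon>0$, write $\langle Z\rangle=\varepsilon^{(Z-1)/\gamma}$, and call $Z$ the *level* of this number. Then
$$\langle W+\gamma V\rangle=\varepsilon\langle W\rangle\langle V\rangle^\gamma.$$

Given integers $k_i\ge2$, we continue the sequence $z_j$ in stages. Set
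$$T_1=A,\qquad T_i^*=A^{k_i-2}T_i,\qquad T_{i+1}=DT_i^*,\qquad\eta_i=\tfrac12\langle(1+2\gamma)T_i^*\rangle.$$
Stage $i$ consists of the $k_i$ pairs
$$\langle Z\rangle,\quad\langle Z\rangle-\eta_i\qquad(Z=T_i,\ AT_i,\ \dots,\ A^{k_i-1}T_i),$$
followed by the single point $2\eta_i$.

Give both members of a pair the level $Z$, and give $z_0,z_1,z_2$ the level 1. The levels $Z_j$ then satisfy
$$Z_{j+3}\ge Z_{j+1}+\gamma Z_j.$$
This is immediate when $z_{j+3}$ belongs to a pair whose level is $A$ times the preceding level. At the end of a stage, the levels divided by $T_i^*$ are
$$1,\ 1,\ A,\ A,\ 1+2\gamma,\ D,\ D.$$
The three remaining inequalities are thus $1+2\gamma\ge A+\gamma$, $D\ge A^2$ and $D\ge1+2\gamma+\gamma A$, all of which hold.

Distinct levels differ by at least $\gamma$. So successive points at distinct levels have ratio $O(\varepsilon)$, while the ratio within a pair is $1-O(\varepsilon)$. Lemma 8 applies with $C\varepsilon$ in place of $\varepsilon$. For small $\varepsilon$ it gives a function $f$ with $1\le f''\le3$ and minimizer 0.

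We claim that Algorithm 1, with $t=0$, executes stage $i$ as
$$\mathrm P\,(\mathrm{PPG})^{k_i}.$$
Here the first P produces the first point of the stage. Each PP produces the second member of a pair and then the following $z_j$. Each G changes $a$ but leaves $b,x,w,v$ unchanged.

Assume the claim up to a given iteration. Then $(x,w,v)$ consists of the last three $z_j$ produced, $a<0$ and $b=w$. The point $q$ is the next $z_j$, so $0<q<x$. There are four things to check.

- *Effect of G.* At the first G of stage 1 we have $v=\varepsilon=5\varepsilon|a|$. Whenever $v\le5\varepsilon|a|$, a golden section step goes to the left and gives $u\le a/3$. Thus $f(u)>f(v)$, and $u$ replaces $a$. By the next G, the point $v$ has moved to the next pair and has been multiplied by at most $\varepsilon$. So $v\le5\varepsilon|a|$ at every G.

- *The two steps after G.* These are tested against $r$ and $cr$, where $x<c|r|/2$. Since $|q-x|<x$, both are accepted. This also applies after iteration 1.

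- *The third P of a stage.* This is tested against the first P of the stage. Its length is $O(\varepsilon)$ times as large, so it is accepted.

- *The rejections.* Where G is claimed, the tested value $e$ is the step within a pair, so $|e|=\eta_i$. The proposed step has length $\eta_i$ if $x$ begins a pair, and at least $\eta_i$ if $x$ is the single point. It is rejected.

This proves the claim. Stage $i$ therefore ends after $n_i=2+\sum_{l\le i}(3k_l+1)$ iterations, and
$$\log\log(1/x_{n_i})=\sum_{l\le i}\big(\log D+(k_l-2)\log A\big)+O(1).$$
The quotient of this expression by $n_i$ tends to $\frac17\log D$ if $k_l=2$, and to $\frac13\log A$ if $k_l=l+1$. We make the choice that gives $\log\beta(s)$. Since $x_n$ is monotone and $n_{i+1}/n_i\to1$, the asserted limit follows.

If $0<2t<\eta_i$, every step through stage $i$ is longer than $2t$, and every accepted $q$ is more than $2t$ from $a$ and $b$. The run with tolerance $t$ thus agrees with the one above through stage $i$, and $N(t)\ge n_i$. Taking the largest such $i$ gives the lower bound for $N(t)$. Theorem 1 gives the upper bound.

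*Case 2: $s\ge s_*$.* Here $\beta(s)=\rho$. Take $f(y)=y^2+\kappa y^3$ with $\kappa>0$ small, and let $z_{j+3}$ be the stationary point obtained from $z_j,z_{j+1},z_{j+2}$. By (6),
$$z_{j+3}=\frac{\kappa(z_jz_{j+1}+z_jz_{j+2}+z_{j+1}z_{j+2})}{2\big(1+\kappa(z_j+z_{j+1}+z_{j+2})\big)}.$$
As long as the sequence decreases, this gives
$$\tfrac13\kappa z_jz_{j+1}\le z_{j+3}\le\tfrac32\kappa z_jz_{j+1}.\tag{19}$$

Direct substitution shows that $z_{j+1}/z_j\le1/5$ for $j=1,2,3$ when $\kappa$ is small. For $j\ge4$ the same bound follows by induction, since (19) gives $z_{j+1}/z_j\le4.5\,z_{j-1}/z_{j-3}$. Hence all parabolic steps are accepted, and $x_n=z_n$ for $n\ge2$.

By (19), the numbers $\xi_j=\log(3/(\kappa z_j))$ satisfy $\xi_{j+3}\le\xi_{j+1}+\xi_j$, so $\xi_j\le C\rho^j$. A positive tolerance has no effect on the run while $z_n>3t$. Both conclusions now follow with the help of Theorem 1. □

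Finally, we fix the tolerance and allow the function to vary.

**Theorem 3**

*Let the starting interval have length $\ell$, and let $L=\log_2(\ell/t)$ be sufficiently large. For every real valued function $f$,*
$$N(t)\le\frac{L^2}{\log_2\varphi}+O(L).$$
*There is an infinitely differentiable admissible function, depending on $t$, with $f''>0$ and*
$$N(t)\ge\frac{L^2}{\log_2\varphi}-O(L\log L).$$
*The implied constants are absolute.*

*Proof.* Number the golden section steps $j=0,1,\dots$. By Lemma 1(i), step $j$ has $3t\le R\le\varphi^{-j}\ell$, so $j\le L/\log_2\varphi$. By Lemma 1(ii), it is followed by at most $2(L-j\log_2\varphi)+2$ consecutive parabolic steps. Summing over $j$ gives the upper bound.

For the lower bound, take the interval $[0,1]$ and prescribe a finite decreasing sequence beginning with $z_0=\varphi^{-1}$, $z_1=\varphi^{-2}$, $z_2=\varphi^{-3}$. Call $z_2$ a golden point. After a golden point $g\ge2L^3t$, append $m=\lfloor2\log_2(g/(L^3t))\rfloor$ parabolic points with successive decrements
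$$\Delta_i=\frac{2^{-i/2}g}{iL},\qquad i=1,\dots,m.$$
Divide the last of these points by $\varphi$ to obtain the next golden point. End the sequence at the first golden point below $2L^3t$. Since $m\le2L$, we have
$$\Delta_i>2t,\qquad\Delta_{i+2}<\Delta_i/2,\qquad\sum_i\Delta_i<2g/L.\tag{20}$$

Set $\sigma_0=1$ and define the other slopes by (18), taking $q=z_{j+3}$ if $z_{j+3}$ is parabolic and $q=-1$ if it is golden. The $\sigma_j$ are positive and strictly decreasing. Assign values at the $z_j$ with these divided differences, and assign at 0 a value larger than the value at the last $z_j$. The slopes of the resulting data increase strictly from left to right.

Such data have an infinitely differentiable interpolant with $f''>0$. To see this, subtract $\mu y^2$, with $\mu>0$ so small that the slopes still increase strictly. At each data point choose a supporting line that meets no other data point. The maximum of these lines is convex, interpolates the data, and is affine near each node. Convolve it with a narrow, even, nonnegative mollifier and add back $\mu y^2$. The resulting $f$ has an interior minimizer, so it is admissible.

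Algorithm 1 evaluates $z_1,z_0,z_2$ and then follows the prescribed sequence, with $a=0$ and $b=w$. Indeed, the first two parabolic steps after $g$ are tested against $|e|=\varphi g$ and $|e|=g/\varphi$, and are accepted. The others are accepted by (20), and none is affected by the tolerance. When $q=-1$, the step is rejected. Since $x\ge w/2$, the golden section step then produces $x/\varphi$.

By (20), the $j$th golden point after $z_2$ is at least $\varphi^{-3-j}(1-2/L)^j$. For $j\le2L$, the last factor is bounded below by an absolute positive constant. The number of evaluations is therefore at least
$$\sum_{j\ge0}\max\{0,\ 2(L-j\log_2\varphi)-C\log L\}=\frac{L^2}{\log_2\varphi}-O(L\log L).\qquad\square$$

## 5. CONCLUDING REMARKS

Table 1 lists the three ranges of formula (1), together with a pattern of steps that attains the worst case. The number $s_1\approx2.952$ is the root greater than 2 of $(s-1)^7=(s^2-s-1)^3$.

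Table 1. Worst-case order of Algorithm 1 for admissible $f\in C^s$

| Smoothness | Order | Slowest pattern |
|---|---|---|
| $2<s\le s_1$ | $(s-1)^{1/3}$ | increasingly long repetitions of PPG |
| $s_1\le s<s_*$ | $(s^2-s-1)^{1/7}$ | PPPGPPG repeated |
| $s\ge s_*$ | $\rho$ | P repeated |

The loss of order is caused by the safeguard alone. In the example for $s=3$, the points $z_j$ are exactly the iterates of quadratic interpolation without safeguards. Their levels are multiplied by 5 every five steps, so that iteration has order $5^{1/5}\approx1.3797$. Brent's scheme generates the same points, but inserts two golden section steps among each five. It does so because the acceptance test compares the proposed step with the step before last, which can be very short even when convergence is rapid.

The construction in Case 1 of Theorem 2 is valid for every $\gamma>0$. Thus no finite degree of smoothness ensures that the golden section steps eventually cease. For $s\ge s_*$ they can recur only when $f'''(\alpha)=0$, and the parabolic steps are then fast enough to keep the order at least $\rho$. The slow functions are specially constructed. For an admissible function with $f'''(\alpha)\ne0$, Theorem 1 gives order at least $\rho$ and a bounded number of golden section steps, which is the behavior described as usual in Refs [1, 2]. Rounding errors are outside the scope of all these results.
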